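# Elementary proofs of the limit theorems for an Ornstein-Uhlenbeck process generating a stochastic graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Gobet and Matulewicz estimate an Ornstein-Uhlenbeck process from binary observations by means of an occupation time and a number of crossings. We give short, self-contained proofs of their three limit theorems. Gebelein's inequality, Itô's formula, the ergodic theorem and martingale limit theory are not needed. The central limit theorem follows from a two-sided telescoping identity, and holds in every dimension and for every Borel set.

**Keywords:** Ornstein-Uhlenbeck process, binary observations, occupation time, crossings, central limit theorem.

**MSC 2020:** 60F05; 60G15; 62M05.

## 1 Introduction

### 1.1 Statement of the problem

Let $X$ be the stationary $\mathbb R^d$-valued solution of
$$dX_t=-AX_t\,dt+\Sigma\,dW_t. \tag{1.1}$$
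Suppose that only indicators $Y_t^S=\mathbb 1_{X_t\in S}$ are recorded, at times $0,\Delta_n,\dots,n\Delta_n$, where $\Delta_n\to0$ and $n\Delta_n\to+\infty$. In the model of Gobet and Matulewicz [GM17], which is motivated by inter-bank lending, these indicators are the edges of a graph evolving in time.

The main result of [GM17] describes the asymptotics of two statistics of these data. It has three parts, numbered Theorems 2.2, 2.3 and 3.1 there. Our purpose is to prove all three more simply.

### 1.2 Summary of results

We keep the hypotheses and the theorem numbers of [GM17].

- The occupation time converges in $L^2$ at speed $\sqrt{n\Delta_n}$ (Theorem 2.2).
- It is asymptotically normal (Theorem 2.3). For $d=1$ and $S=[1,+\infty[$ we recover the explicit variance of [GM17]. The same proof of normality covers $d>1$, which was left open there.
- The normalized number of crossings converges in $L^2$, with variance $O(1/(n\Delta_n^{3/2}))$ (Theorem 3.1).

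The two proofs compare as follows.

| Step | In [GM17] | Here |
|---|---|---|
| Mixing | Gebelein's inequality, quoted | Cauchy-Schwarz and a scalar Gaussian integral |
| Normality | Poisson equation with derivative bounds, Itô's formula for non-$C^2$ functions, ergodic theorem, martingale CLT, discretization estimate | Two telescoping sums and a Taylor expansion |
| Crossing probability | Asymptotics of a $d$-dimensional integral, separately for up- and down-crossings | Independence of the midpoint and the increment |

Apart from the Gaussian transition law of $X$ and basic integration theory, we use only Lévy's continuity theorem. As a separate complement, we improve the variance bound for crossings to $O(1/(n\Delta_n))$, the order suggested by the simulations in [GM17].

### 1.3 Related work

There are three other routes to a central limit theorem of this kind. The first is Wiener chaos. Bellerino and Rohde [BR26] use the fourth moment theorem to obtain functional limit theorems for scalar Gaussian autoregressions near a unit root. These include asymptotic normality of the occupation time for $d=1$ and certain polynomially decreasing steps.

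The second is the general theory of dependent arrays, through Lindeberg's method [Rio97, Neu13] or Bernstein's alternating long and short blocks [Ber27, BDLR08]. Once mixing is established, normality in any dimension can also be drawn from that theory. Our argument needs no Gaussian replacement and no separating blocks.

The third, and the closest to ours, is Newman's theorem for associated variables [New80]. We borrow his scheme of nearly factorizing the characteristic function over adjacent blocks. His factorization inequality relies on association, which general sets $S$ do not provide, and Lemma 2.1 takes its place. Telescoping against a mixing bound is familiar from the Lindeberg method [Rio97]. Here it is applied on both sides of a cut, and this handles all the dependence between blocks.

The remaining ingredients are classical. The bound of maximal correlation by mean square contingency is in Rényi [Rén59], and the Gaussian contingency was computed by Pearson [Pea04]. The midpoint argument is a discrete form of the independence of value and derivative behind Rice's formula [Ric45]. The second moment computation in Appendix D is of the kind used for approximations of local time [Jac98].

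**Organisation of the paper.** Section 2 treats the occupation time and Section 3 the crossings. Three short Gaussian computations, in Appendices A to C, complete the proofs. Appendix D contains the complement, on which the three theorems do not depend.

### 1.4 Notations and assumptions

#### 1.4.1 Notations

We write $\nu_V$ for the law $\mathcal N(0,V)$, $\mu_V$ for its density, and $N$ for the standard normal distribution function. A star denotes transposition, and $\|\cdot\|$ is the Euclidean operator norm. For complex variables, $\operatorname{Cov}(\varphi,\phi)=\mathbb E[\varphi\phi]-\mathbb E\varphi\,\mathbb E\phi$ and $\operatorname{Var}\varphi=\mathbb E|\varphi-\mathbb E\varphi|^2$.

We abbreviate $\Delta=\Delta_n\le1$ and $T=n\Delta$. Throughout, $\Delta\to0$ and $T\to+\infty$ as $n\to+\infty$. The letter $C$ denotes constants that depend only on $A$ and $\Sigma$.

#### 1.4.2 The model and standing assumptions

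**(H)** $\Sigma\Sigma^*$ is invertible, and $a_0:=\min_{z\in\operatorname{Sp}(A)}\operatorname{Re}z>0$.

Put $c=a_0/2$. The Jordan form gives $\|e^{-At}\|\le Ce^{-ct}$. For $0<t\le+\infty$, the matrix
$$V_t=\int_0^te^{-Au}\Sigma\Sigma^*e^{-A^*u}\,du$$
is positive definite. Write $\nu_\infty=\nu_{V_\infty}$ and $\mu_\infty=\mu_{V_\infty}$.

Started from $\nu_\infty$, the process $X$ is stationary, Gaussian and Markov [KS91, Section 5.6]. With $\mathcal F_s=\sigma(X_u:u\le s)$,
$$X_{s+t}-e^{-At}X_s\ \text{ has law }\mathcal N(0,V_t)\text{ and is independent of }\mathcal F_s. \tag{1.2}$$
For $d=1$ we write $a=A$ and $\sigma^2=\Sigma\Sigma^*$, so that $V_t$ becomes $v_t=\frac{\sigma^2}{2a}(1-e^{-2at})$.

## 2 Occupation time statistic

**Definition 2.1.** For a Borel set $S\subset\mathbb R^d$, let
$$\mathrm{OT}_n^S=\frac1n\sum_{k=0}^{n-1}Y^S_{k\Delta},\qquad \gamma(t)=\operatorname{Cov}(Y_0^S,Y_t^S).$$

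### 2.1 Preliminary tools

**Theorem 2.1** (Mixing). *Let $s,t\ge0$. Let $\varphi$ and $\phi$ be square-integrable complex functions of $(X_u)_{u\le s}$ and $(X_u)_{u\ge s+t}$ respectively. Then*
$$|\operatorname{Cov}(\varphi,\phi)|\le\rho(t)\sqrt{\operatorname{Var}\varphi\,\operatorname{Var}\phi},\qquad \rho(t):=\sqrt{2d}\,\big\|V_\infty^{-1/2}e^{-At}V_\infty^{1/2}\big\|\le Ce^{-ct}.$$

See Appendix B for the proof.

**Remark 2.1.** The preprint version of [GM17] states this auxiliary bound with decay $e^{-a_0t}$. For normal $A$ this follows from ours, since $\|e^{-At}\|=e^{-a_0t}$. It cannot hold for all $A$. If $A=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, the first coordinate of $X_t$ and the second coordinate of $V_\infty^{-1}X_0$ have covariance $-te^{-t}$. The value of the exponent plays no role in the limit theorems.

**Corollary 2.1.** *Let $\zeta_k=g(X_{k\Delta},X_{(k+1)\Delta})$, where $g$ is Borel with values in $\{0,1\}$. Then*
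$$\operatorname{Var}\Big(\frac1n\sum_{k=0}^{n-1}\zeta_k\Big)\le \frac{C\,\mathbb E\zeta_0}{n\Delta}.$$

*Proof.* We have $\operatorname{Var}\zeta_k\le\mathbb E\zeta_0$. By Theorem 2.1, the left side is at most $\frac1n\mathbb E\zeta_0\,\big(1+2\sum_{h\ge0}\rho(h\Delta)\big)$, and the last factor is at most $C/\Delta$. $\square$

### 2.2 $L^2$ convergence

**Theorem 2.2.** *For every Borel set $S\subset\mathbb R^d$,*
$$\mathbb E\big[(\mathrm{OT}_n^S-\nu_\infty(S))^2\big]\le\frac C{n\Delta}.$$

*Proof.* By stationarity, $\mathbb E\,\mathrm{OT}_n^S=\nu_\infty(S)$. Apply Corollary 2.1 to $\zeta_k=Y^S_{k\Delta}$. $\square$

### 2.3 Central Limit Theorem in any dimension

**Theorem 2.3.** *For every $d\ge1$ and every Borel set $S\subset\mathbb R^d$,*
$$\sqrt{n\Delta}\,\big(\mathrm{OT}_n^S-\nu_\infty(S)\big)\xrightarrow{d}\mathcal N(0,s_S^2),\qquad s_S^2=2\int_0^\infty\gamma(t)\,dt.$$
*If $d=1$ and $S=[1,+\infty[$, then $s_S^2=\nu_\infty(\sigma^2F'^2)$, where*
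$$F'(x)=\frac2{\sigma^2}\,\frac{N\big(\frac{x\wedge1}{\sqrt{v_\infty}}\big)-N\big(\frac1{\sqrt{v_\infty}}\big)N\big(\frac x{\sqrt{v_\infty}}\big)}{\mu_\infty(x)}\in\Big[0,\frac12\sqrt{\frac\pi{a\sigma^2}}\Big]. \tag{2.1}$$

Fix $\lambda\in\mathbb R$. Omitting the dependence on $n$, set
$$\xi_k=\frac{\lambda\Delta}{\sqrt T}\big(Y^S_{k\Delta}-\nu_\infty(S)\big),\qquad U_j=\sum_{k=0}^{j-1}\xi_k,\qquad\psi_j=\mathbb E\,e^{iU_j}.$$
By Lévy's theorem, normality amounts to $\psi_n\to e^{-\lambda^2s_S^2/2}$. The key fact is that cutting the sum into two independent pieces costs $O(1/T)$, however long the pieces are.

**Lemma 2.1.** *For all $j,m\ge1$, we have $|\psi_{j+m}-\psi_j\psi_m|\le C\lambda^2/T$.*

*Proof.* By stationarity, $\psi_{j+m}-\psi_j\psi_m$ is the covariance of $e^{iU_j}$ and $e^{i(U_{j+m}-U_j)}$. Telescope the first from its left end and the second from its right end:
$$e^{iU_j}=1+\sum_{k=0}^{j-1}(e^{i\xi_k}-1)\,e^{iU_k},\qquad e^{i(U_{j+m}-U_j)}=1+\sum_{l=j}^{j+m-1}(e^{i\xi_l}-1)\,e^{i(U_{j+m}-U_{l+1})}.$$
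Term $k$ of the first sum depends only on the path up to time $k\Delta$. Term $l$ of the second depends only on the path from time $l\Delta$ on. Each term has modulus at most $|\lambda|\Delta/\sqrt T$, and at most $h$ pairs $(k,l)$ satisfy $l-k=h$. By Theorem 2.1, the covariance has modulus at most
$$\frac{\lambda^2\Delta^2}T\sum_{h\ge1}h\,Ce^{-ch\Delta}=\frac{C\lambda^2}T\,\frac{\Delta^2}{4\sinh^2(c\Delta/2)}\le\frac{C\lambda^2}{c^2T}.\qquad\square$$

*Proof of Theorem 2.3.* Let $m=\lceil T^{1/4}/\Delta\rceil$, $L=m\Delta$ and $q=\lfloor n/m\rfloor$. Then $L\sim T^{1/4}$ and $q\sim T/L\to+\infty$. Any sum of at most $m$ of the $\xi_k$ has modulus at most $|\lambda|L/\sqrt T$, which tends to $0$.

Discard the last $n-qm$ terms and apply Lemma 2.1 at the $q-1$ cuts between blocks of length $m$. Since $|\psi_m|\le1$,
$$|\psi_n-\psi_m^q|\le\frac{|\lambda|L}{\sqrt T}+\frac{C\lambda^2q}T\longrightarrow0. \tag{2.2}$$
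The variable $U_m$ is centered and tends to $0$ uniformly, so Taylor's formula gives
$$\psi_m=1-\tfrac12(1+o(1))\,\mathbb EU_m^2.$$
By stationarity,
$$q\,\mathbb EU_m^2=\lambda^2\,\frac{qL}T\Big[\Delta\gamma(0)+2\Delta\sum_{h=1}^{m}\Big(1-\frac{h\Delta}L\Big)\gamma(h\Delta)\Big].$$
Theorem 2.1 gives $|\gamma(t)|\le Ce^{-ct}$. Moreover, $\gamma$ is continuous on $]0,+\infty[$ by Scheffé's lemma, since the Gaussian density of $(X_0,X_t)$ is continuous in $t>0$. By dominated convergence, the Riemann sum in brackets tends to $s_S^2$.

Hence $q(\psi_m-1)\to-\lambda^2s_S^2/2$, and so $\psi_m^q\to e^{-\lambda^2s_S^2/2}$. With (2.2), this proves the convergence in law. The integral $s_S^2$ is evaluated for the half-line in Appendix C. $\square$

## 3 Crossings statistic

**Definition 3.1.** Take $S=\{x:x^1\ge1\}$, and let
$$Z_k=\mathbb 1_{Y^S_{k\Delta}\ne Y^S_{(k+1)\Delta}},\qquad\mathcal C_n=\frac1n\sum_{k=0}^{n-1}Z_k.$$

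### 3.1 $L^2$ convergence

**Theorem 3.1.** *If $n\Delta^{3/2}\to+\infty$, then*
$$\frac{\mathcal C_n}{\sqrt\Delta}\xrightarrow{L^2}\ell:=2\sqrt{\frac{(\Sigma\Sigma^*)^{11}}{2\pi}}\;\mu_{V_\infty^{11}}(1),\qquad\operatorname{Var}\Big(\frac{\mathcal C_n}{\sqrt\Delta}\Big)=O\Big(\frac1{n\Delta^{3/2}}\Big).$$

*Proof.* The mean is $\mathbb EZ_0/\sqrt\Delta$, which tends to $\ell$ by Lemma A.1. By Corollary 2.1, the variance is at most $C\,\mathbb EZ_0/(n\Delta^2)=O(1/(n\Delta^{3/2}))$. $\square$

The following complement, proved in Appendix D, removes the extra condition on the step.

**Proposition 3.1.** *If $n\Delta\ge1$, then $\operatorname{Var}(\mathcal C_n/\sqrt\Delta)\le C/(n\Delta)$. Hence $\mathcal C_n/\sqrt\Delta\to\ell$ in $L^2$ whenever $\Delta\to0$ and $n\Delta\to+\infty$.*

### 3.2 Application to parameter inference

For $d=1$, the procedure of [GM17] yields the estimators
$$\hat v=\big[N^{-1}(\mathrm{OT}_n^{[1,+\infty[})\big]^{-2},\qquad\hat\sigma^2=\frac{\pi\,\mathcal C_n^2}{2\Delta\,\mu_{\hat v}(1)^2},\qquad\hat a=\frac{\hat\sigma^2}{2\hat v}.$$
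By Theorem 2.2 and Proposition 3.1, they are well defined with probability tending to one, and they converge in probability to $v_\infty$, $\sigma^2$ and $a$. This requires only $\Delta\to0$ and $n\Delta\to+\infty$.

## A Probability of a crossing in small time

**Lemma A.1.** *As $\Delta\to0$, $\mathbb EZ_0/\sqrt\Delta\to\ell$.*

*Proof.* Let $M=\frac12(X_0^1+X_\Delta^1)$ and $D=X_\Delta^1-X_0^1$. Since $X_0^1$ and $X_\Delta^1$ have equal variances, the jointly Gaussian variables $M$ and $D$ are uncorrelated, hence independent. By (1.2),
$$\delta^2:=\operatorname{Var}D=V_\Delta^{11}+O(\Delta^2)\sim\Delta(\Sigma\Sigma^*)^{11},\qquad w:=\operatorname{Var}M=V_\infty^{11}-\delta^2/4.$$
Almost surely, $Z_0=1$ if and only if $|M-1|<|D|/2$. Write $D=\delta G$ with $G$ standard normal, and condition on $G$:
$$\frac{\mathbb EZ_0}\delta=\mathbb E\Big[|G|\int_{-1/2}^{1/2}\mu_w(1+y\delta|G|)\,dy\Big]\longrightarrow\sqrt{\frac2\pi}\;\mu_{V_\infty^{11}}(1).$$
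Dominated convergence applies because $\mu_w$ is uniformly bounded for small $\Delta$. $\square$

## B Correlation inequality

*Proof of Theorem 2.1.* Let $R=V_\infty^{-1/2}e^{-At}V_\infty^{1/2}$ and $r=\|R\|$. If $2dr^2\ge1$, the claim follows from the Cauchy-Schwarz inequality. Assume therefore that $2dr^2<1$, and center $\varphi$ and $\phi$.

Put $G=V_\infty^{-1/2}X_s$ and $G'=V_\infty^{-1/2}X_{s+t}$. By (1.2), the pair $(G,G')$ has covariance $I+K$, where
$$K=\begin{pmatrix}0&R^*\\R&0\end{pmatrix}.$$
The eigenvalues $\kappa_1,\dots,\kappa_{2d}$ of $K$ lie in $[-r,r]$. Let $p=\mu_{I+K}/\mu_I$ be the density of $(G,G')$ with respect to $\nu_I$ on $\mathbb R^{2d}$. In an orthonormal eigenbasis of $K$,
$$\int p^2\,d\nu_I=\prod_{j=1}^{2d}\int_{\mathbb R}\frac{\mu_{1+\kappa_j}(x)^2}{\mu_1(x)}\,dx=\prod_{j=1}^{2d}(1-\kappa_j^2)^{-1/2}\le\frac1{1-dr^2}\le1+2dr^2.$$
Thus $\int(p-1)^2d\nu_I\le2dr^2$.

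Let $f(G)=\mathbb E[\varphi\mid X_s]$ and $g(G')=\mathbb E[\phi\mid X_{s+t}]$. These variables are centered, with variances at most those of $\varphi$ and $\phi$. The Markov property at $s+t$ and then at $s$ gives $\mathbb E[\varphi\phi]=\mathbb E[\varphi\,g(G')]=\mathbb E[f(G)g(G')]$. Since $\nu_I$ is a product measure, $f(x)g(y)$ has zero $\nu_I$-integral. By Cauchy-Schwarz,
$$|\mathbb E[\varphi\phi]|=\Big|\int f(x)g(y)\,\big(p(x,y)-1\big)\,d\nu_I\Big|\le\sqrt{2d}\;r\,\sqrt{\operatorname{Var}\varphi\,\operatorname{Var}\phi}.\qquad\square$$

## C The limiting variance for one-dimensional processes

*Proof of the last assertion of Theorem 2.3.* Let $d=1$, $S=[1,+\infty[$ and $u_0=\mathbb 1_S-\nu_\infty(S)$. For $t>0$ put
$$u_t(x)=\mathbb E[u_0(X_t)\mid X_0=x]=N\Big(\frac{e^{-at}x-1}{\sqrt{v_t}}\Big)-\nu_\infty(S).$$
For $t\ge0$ put $H_t(x)=\int_x^\infty u_t(y)\mu_\infty(y)\,dy$. Then
$$H_0(x)=\operatorname{Cov}(\mathbb 1_{X_0<x},\mathbb 1_{X_0<1})=\tfrac{\sigma^2}2\mu_\infty(x)F'(x).$$
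By dominated convergence, $H_t\to H_0$ as $t\to0$ and $H_t\to0$ as $t\to+\infty$.

Differentiating the formula for $u_t$ gives the backward equation $\mu_\infty\,\partial_tu_t=\frac{\sigma^2}2(\mu_\infty u_t')'$. The derivatives of $u_t$ in it are bounded in $x$, locally uniformly in $t>0$. We may therefore integrate over $[x,+\infty[$ to get $\partial_tH_t=-\frac{\sigma^2}2\mu_\infty u_t'$. Integrating in $t$ yields
$$F'(x)=\int_0^\infty u_t'(x)\,dt. \tag{C.1}$$

The function $H_0$ vanishes at $\pm\infty$, so integration by parts gives $\gamma(t)=\int u_0u_t\mu_\infty\,dx=\int H_0u_t'\,dx$. Both $H_0$ and $u_t'$ are non-negative. By Tonelli's theorem and (C.1),
$$s_S^2=2\int H_0F'\,dx=\nu_\infty(\sigma^2F'^2).$$
Finally, $0\le u_t'\le e^{-at}/\sqrt{2\pi v_t}$. Substituting $y=e^{-at}$ in (C.1),
$$0\le F'\le\frac1{a\sqrt{2\pi v_\infty}}\int_0^1\frac{dy}{\sqrt{1-y^2}}=\frac12\sqrt{\frac\pi{a\sigma^2}}.\qquad\square$$

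## D A sharper variance bound for crossings

*Proof of Proposition 3.1.* We must show that $\operatorname{Var}(\sum_{k<n}Z_k)\le Cn$. Let $m=\lceil1/\Delta\rceil$, so that $m\le n$ and $1\le m\Delta\le2$. Split the sum into consecutive blocks of $m$ terms, the last possibly shorter. Blocks $i<j$ are separated by a time of at least $j-i-1$. By Theorem 2.1, stationarity and $Z_k\ge0$,
$$\operatorname{Var}\Big(\sum_{k<n}Z_k\Big)\le C\,\frac nm\,\mathbb E\Big[\Big(\sum_{k<m}Z_k\Big)^2\Big].$$
It suffices to bound the $L^2$ norm of $\sum_{k<m}Z_k$ by $C\sqrt m$.

Choose $b$ such that $\|e^{-A\Delta}-I\|\le b\Delta$ for all $\Delta\le1$. Let $\eta_k$ be the first coordinate of $X_{(k+1)\Delta}-e^{-A\Delta}X_{k\Delta}$. It is independent of $\mathcal F_{k\Delta}$, and $\mathbb E|\eta_k|\le C\sqrt\Delta$. A crossing forces $|X^1_{k\Delta}-1|\le b\Delta|X_{k\Delta}|+|\eta_k|$, so
$$Z_k\le B_k+\mathbb 1_{|X_{k\Delta}|>\Delta^{-1/2}},\qquad B_k:=\mathbb 1_{|X^1_{k\Delta}-1|\le b\sqrt\Delta+|\eta_k|}.$$
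By Chebyshev's inequality, the indicators of $|X_{k\Delta}|>\Delta^{-1/2}$ contribute at most $Cm\sqrt\Delta\le C\sqrt m$ to the $L^2$ norm.

The function $V_t^{11}/t$ extends to a positive continuous function on $[0,2]$. Hence, for $j+2\le k<m$, the conditional density of $X^1_{k\Delta}$ given $\mathcal F_{(j+1)\Delta}$ is at most $C/\sqrt{(k-j-1)\Delta}$. Its unconditional density is at most $C$. Using the independence of the innovations,
$$\mathbb EB_j\le C\sqrt\Delta,\qquad\mathbb E[B_k\mid\mathcal F_{(j+1)\Delta}]\le\frac C{\sqrt{k-j-1}}.$$
Since $B_j$ is $\mathcal F_{(j+1)\Delta}$-measurable,
$$\mathbb E\Big[\Big(\sum_{k<m}B_k\Big)^2\Big]\le2\sum_{j<m}\mathbb EB_j\,\Big(2+\sum_{h=1}^m\frac C{\sqrt h}\Big)\le Cm\sqrt{m\Delta}\le Cm.$$
This proves the variance bound, and Lemma A.1 then gives the $L^2$ convergence. $\square$
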